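# Global Convergence, Finite Identification, and Quadratic Rates for Analytic Bound-Constrained Control Problems under a Strong Legendre Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider free-endpoint optimal control of ordinary differential equations with bounds on the controls. The data are real analytic, the states are bounded, and the Hamiltonian is strongly convex in the control along feasible trajectories. No second order sufficiency, strict complementarity, transversality of junctions, or isolatedness of solutions is assumed. We prove a Hölder error bound and a global Łojasiewicz inequality in function space. It follows that gradient projection converges from every feasible starting point to a single stationary control, and that the number and types of its arcs are identified in finitely many steps. Adding a Newton phase makes the convergence r-quadratic in the supremum norm. That phase uses exact integration and derivatives of a finite but problem-dependent order.

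**Key words.** projected Newton iteration, optimal control, Łojasiewicz inequality, error bound, active set identification

**AMS subject classifications.** 49K15, 49M05, 49M15, 32B20, 65K10

## 1. Introduction

Bounds on the variables are usually treated by projection. If $\mathcal P$ is the projection onto the feasible set and $\phi$ is the objective, the basic iteration is

$$u_+=\mathcal P(u-s\nabla\phi(u)).\tag{1.1}$$

In finite dimensions Bertsekas [4] showed how to accelerate it. Near a nondegenerate minimizer his method finds the active bounds in finitely many steps, and from then on it is Newton's method for a smooth system.

Kelley and Sachs [14] carried this idea over to optimal control. They bound the error by the residual of the optimality system, use the residual to locate most of the active set, and deduce superlinear convergence. All three stages are local and rest on two hypotheses about the unknown solution. One is a condition of second order sufficiency type. The other asks for finitely many junctions, each of them transversal.

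Later work has weakened one hypothesis or the other. Semismooth Newton methods [12], [24], [13] do without transversality but need invertible linearizations, and a globalization for strongly convex problems is given in [25]. The SQP theory in [7] combines a no-gap second order condition with strict complementarity. The error bounds in [18] use coercivity. Methods that treat the junction times as unknowns [1], [2] need the sequence of arcs as input.

In finite dimensions, analyticity can replace such hypotheses, because it yields the Łojasiewicz inequality and with it the convergence of descent methods [16], [3]. Simon [22] extended the inequality to function spaces. There are versions for unconstrained control problems [20], for submanifolds [19], and for particular obstacle functionals [8]. Pointwise bounds are a real obstruction, however. Example 6.2 shows that with such bounds the inequality can fail for a quadratic functional whose Hessian is a rank one perturbation of the identity.

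The purpose of this paper is to carry out all three stages of [14] globally, with assumptions on the data only. The problem is to minimize

$$\phi(u)=\int_0^T L(x(t),u(t),t)\,dt,\qquad \dot x=f(x,u,t),\quad x(0)=x_0\in\mathbb R^N,$$

over the set $\mathcal U$ of measurable controls with values in

$$U(t)=\{v\in\mathbb R^m \mid u_{min}(t)\le v\le u_{max}(t)\}.$$

Write $y=(p,x)$ for costate and state, and put

$$H(y,v,t)=p^Tf(x,v,t)+L(x,v,t),\qquad B=(-H_x,f).$$

The first order conditions for $z=(y,u)$ are

$$\mathcal F(z)=\begin{pmatrix}\dot y-B(y,u,\cdot)\\ u-\mathcal P(u-H_u(y,u,\cdot))\end{pmatrix}=0,\qquad x(0)=x_0,\quad p(T)=0.\tag{1.2}$$

Here $\mathcal P$ projects pointwise onto $U(t)$. As in [14], $z$ is measured in $X=W^{1,\infty}\times L^\infty$ and $\mathcal F(z)$ in $Y=L^\infty\times L^\infty$. The control part of a solution of (1.2) is called *stationary*.

We assume that the data are analytic in all variables including time, that the states are bounded, and that $H_{uu}$ is positive definite on $U(t)$ along feasible trajectories (Assumptions 2.1 and 2.2). The last condition holds whenever $f$ is affine in $u$ and $L_{uu}$ is positive definite. It does not make $\phi$ convex. Under these assumptions we prove the following.

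1. If $z$ has a feasible control, satisfies the boundary conditions, and has a small residual, then it is within $K\|\mathcal F(z)\|_Y^\gamma$ of a solution of (1.2) in $X$ (Theorem 3.6).
2. There are finitely many stationary values, and $\phi$ satisfies a Łojasiewicz inequality on all of $\mathcal U$ (Theorem 3.7).
3. From any feasible start, (1.1) with the Armijo rule converges to one stationary control. A threshold rule finds the number and the types of its arcs after finitely many steps (Theorems 4.1 and 4.3).
4. With a safeguarded Newton phase, the method either stops at a stationary control or converges to one r-quadratically in $X$ (Theorem 5.3).

We know of no earlier result of these kinds that allows pointwise bounds together with arbitrary degeneracy of the solutions. The results do not contain those of [14], which need less smoothness and only a local Legendre condition. Our exponents and constants are not explicit, and the limits need not be minimizers.

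Section 2 states the assumptions. Section 3 shows that the shooting map is subanalytic and transfers two finite dimensional inequalities to function space. Its starting point is a uniform bound on the number of arcs. Bounds of this kind are due to Sussmann [23] and Shen [21], and their use to obtain subanalyticity goes back to the theory of regular synthesis [6]. We give a direct proof of the version that we need. Section 4 treats convergence and identification, and Section 5 the Newton phase. Section 6 examines the assumptions by means of examples.

## 2. Notation

We write $|\cdot|$ for Euclidean and induced matrix norms, $\|\cdot\|_r$ for the norm of $L^r(0,T)$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2$. Analytic means real analytic. The positive constants $C$ and $c$ may change from line to line.

**ASSUMPTION 2.1.** *The functions $u_{min}$ and $u_{max}$ are analytic near $[0,T]$, and $u_{min}<u_{max}$ in each component. The functions $f$ and $L$ are analytic on an open set containing $\{(x,v,t)\mid x\in\mathbb R^N,\ v\in U(t),\ t\in[0,T]\}$. The states $x_u$, $u\in\mathcal U$, exist on $[0,T]$ and are uniformly bounded.*

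Let $y_u=(p_u,x_u)$ solve $\dot y=B(y,u,t)$ with the boundary conditions in (1.2). By Gronwall's inequality these functions are uniformly bounded and uniformly Lipschitz, and

$$\|y_u-y_v\|_\infty+|\phi(u)-\phi(v)|\le C\|u-v\|_1,\qquad u,v\in\mathcal U.\tag{2.1}$$

Let $\mathcal K$ be the closure of $\{(y_u(t),t)\mid u\in\mathcal U,\ t\in[0,T]\}$. It is compact.

**ASSUMPTION 2.2.** *$H_{uu}(y,v,t)$ is positive definite for all $(y,t)\in\mathcal K$ and $v\in U(t)$.*

By compactness there are a bounded open set $\mathcal O\supset\mathcal K$ and numbers $\alpha,\beta>0$ such that

$$\alpha I\le H_{uu}(y,v,t)\le\beta I\quad\text{for }(y,t)\in\mathcal O,\ v\in U^+(t).$$

Here $U^+(t)$ is the open box obtained by widening $U(t)$ by a small fixed amount. We may assume that the data are analytic near the closure of this set. The minimizer

$$\kappa(y,t)=\operatorname{argmin}\{H(y,v,t)\mid v\in U(t)\}$$

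is Lipschitz on $\mathcal O$, as one sees from strong convexity after rescaling $U(t)$ to a fixed box.

For $v\in U(t)$ we have, omitting $(y,t)$,

$$\tfrac\alpha2|v-\kappa|^2\le H(v)-H(\kappa)\le H_u(v)^T(v-\kappa)-\tfrac\alpha2|v-\kappa|^2,\tag{2.2}$$

$$\alpha|v-\kappa|\le(1+\beta)\,|v-\mathcal P(v-H_u(v))|.\tag{2.3}$$

For (2.3), put $r=v-\mathcal P(v-H_u(v))$. Adding the variational inequalities for the projection and for $\kappa$ gives $(H_u(v)-H_u(\kappa)-r)^T(v-\kappa-r)\le0$, and the claim follows.

For $u\in\mathcal U$ define

$$\nabla\phi(u)=H_u(y_u,u,\cdot),\qquad \hat u=\kappa(y_u,\cdot),\qquad \Gamma(u)=\int_0^T\big[H(y_u,u,t)-H(y_u,\hat u,t)\big]\,dt.$$

Thus $\Gamma$ is the defect in the minimum principle. It is Lipschitz on $\mathcal U$ in the $L^1$ norm. A control is stationary if and only if $u=\hat u$, that is, $\Gamma(u)=0$.

Let $|\partial\phi|(u)$ be the $L^2$ distance from $-\nabla\phi(u)$ to the normal cone of $\mathcal U$ at $u$. Every normal vector $\mu$ satisfies $\langle\mu,u-\hat u\rangle\ge0$, so (2.2) gives

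$$\frac\alpha2\|u-\hat u\|_2^2\le\Gamma(u)\le\frac1{2\alpha}|\partial\phi|(u)^2.\tag{2.4}$$

The next lemma is the classical increment formula, with the terminal costate left free.

**LEMMA 2.1.** *Let Assumptions 2.1 and 2.2 hold and let $u,v\in\mathcal U$. Let $y=(p,x_u)$ solve $\dot y=B(y,u,t)$ with graph in $\mathcal O$. Then*

$$\Big|\phi(v)-\phi(u)+p(T)^T(x_v(T)-x_u(T))-\int_0^T[H(y,v,t)-H(y,u,t)]\,dt\Big|\le C\|v-u\|_1^2 .$$

*Proof.* Let $e=x_v-x_u$. Integrating the derivative of $p^Te$ gives

$$\phi(v)-\phi(u)+p(T)^Te(T)=\int_0^T\big[H(p,x_v,v,t)-H(p,x_u,u,t)-H_x(p,x_u,u,t)^Te\big]\,dt.$$

The integrand differs from $H(y,v,t)-H(y,u,t)$ by at most $C(|e|^2+|e||v-u|)$. Now use (2.1). □

We call $u_+\in\mathcal U$ a *descent step* from $u$ with constant $a>0$ if

$$\phi(u)-\phi(u_+)\ge a\big(\Gamma(u)+\|u_+-u\|_2^2\big).\tag{2.5}$$

The Armijo rule for (1.1) takes the first $s\in\{1,\frac12,\frac14,\dots\}$ with $\phi(u)-\phi(u_+)\ge\frac12\langle\nabla\phi(u),u-u_+\rangle$.

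**LEMMA 2.2.** *Let Assumptions 2.1 and 2.2 hold.*

(i) *The step (1.1) with the Armijo rule satisfies (2.5) with $a$ independent of $u$. So does the relaxed forward-backward sweep $u_+=u+s(\hat u-u)$, for each sufficiently small fixed $s>0$.*

(ii) *If $u_k\in\mathcal U$ and $\|u_k-\hat u_k\|_1\to0$, then a subsequence converges in $L^1$ to a stationary control. The stationary controls form a nonempty compact subset of $L^1$.*

*Proof.* For (1.1) put $\Delta=\langle\nabla\phi(u),u-u_+\rangle$, so that $\Delta\ge\|u_+-u\|_2^2/s$. Lemma 2.1 with $y=y_u$ gives $\phi(u)-\phi(u_+)\ge(1-Cs)\Delta$. Hence the accepted $s$ is bounded away from zero.

The point $u_+$ minimizes $\langle\nabla\phi(u),v-u\rangle+\|v-u\|_2^2/(2s)$ over $v\in\mathcal U$. Compare it with $v=u+\lambda(\hat u-u)$, where $\lambda=\min\{1,\alpha s\}$. By (2.2) this gives $\Delta\ge\lambda\Gamma(u)$, and (2.5) follows.

For the sweep, Lemma 2.1, convexity of $H$, and (2.4) give $\phi(u)-\phi(u_+)\ge(s-Cs^2)\Gamma(u)$ and $\|u_+-u\|_2^2\le C\Gamma(u)$.

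In (ii), a subsequence of $y_{u_k}$ converges uniformly to some $y$ by the Arzelà–Ascoli theorem. Along it $u_k\to u=\kappa(y,\cdot)$ in $L^1$. By (2.1), $y=y_u$, so $u$ is stationary. This also proves compactness. By (i), a minimizing sequence has $\Gamma(u_k)\to0$, so stationary controls exist. □

A *face* $A$ declares each control component to be at its lower bound, at its upper bound, or free. Its equations for $v$ are $H_{u_i}(y,v,t)=0$ for the free components and equality with the declared bound for the others.

Let $\mathcal O_A$ be the set of $(y,t)\in\mathcal O$ for which these equations have a solution in $U^+(t)$. By strict convexity this solution $\kappa_A(y,t)$ is unique. By the implicit function theorem, $\mathcal O_A$ is open and $\kappa_A$ is analytic. Put

$$\mathcal C_A=\{(y,t)\in\mathcal O_A\mid\kappa(y,t)=\kappa_A(y,t)\}.$$

This is the set on which $\kappa$ satisfies the equations of $A$, so it is closed in $\mathcal O$. Within $\mathcal O_A$ it is described by finitely many analytic inequalities, namely feasibility of $\kappa_A$ and the sign conditions on $H_u$. The sets $\mathcal C_A$ cover $\mathcal O$.

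## 3. Estimates in Terms of the Residual

A *trajectory* is a solution, on a compact subinterval of $[0,T]$, of the Lipschitz equation

$$\dot y=B(y,\kappa(y,t),t).\tag{3.1}$$

It is an *arc* if its graph lies in a single set $\mathcal C_A$. We first bound the number of arcs in a trajectory. The following lemma combines a Pólya type factorization with the idea of the vector Rolle theorem of Khovanskii and Yakovenko [15].

**LEMMA 3.1.** *Given integers $n,d\ge1$ and numbers $M,\epsilon>0$, there are $\delta>0$ and $\nu$ with the following property. Let $J$ be a compact interval of length at most $\delta$. Let $g_0,\dots,g_{n-1}:J\to\mathbb R^d$ be Lipschitz, put $g_n=0$, and suppose that*

$$|\dot g_k-g_{k+1}|\le M(|g_0|+\dots+|g_k|)\quad\text{a.e.},\qquad 0\le k<n.\tag{3.2}$$

*Then either $g_0\equiv0$, or $J$ can be cut into at most $\nu$ intervals such that, in the interior of each, $g_0$ has no zero and the values of $g_0/|g_0|$ differ by at most $\epsilon$.*

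*Proof.* In this proof all bounds depend only on $n,d,M,\epsilon$. By (3.2), $g=(g_0,\dots,g_{n-1})$ solves a linear system $\dot g=(\Sigma+\Omega(t))g$. Here $\Sigma$ is the block shift, $(\Sigma g)_k=g_{k+1}$, and $\Omega$ is measurable, bounded, and block lower triangular.

Let $\Phi$ be the fundamental matrix that equals $I$ at the left endpoint $t_0$. If $\delta$ is small, $\Phi$ stays near $I$ and factors as $\Phi=\Lambda R$, with $\Lambda$ block unit lower triangular and $R$ block upper triangular. The factors depend smoothly on $\Phi$, and

$$\dot RR^{-1}=\Lambda^{-1}(\Sigma+\Omega)\Lambda-\Lambda^{-1}\dot\Lambda .$$

The left side is block upper triangular. The right side is $\Sigma$ plus a block lower triangular matrix. Both are therefore $\Sigma$ plus a block diagonal matrix. So $w=\Lambda^{-1}g=Rg(t_0)$ satisfies

$$\dot w_k=D_kw_k+w_{k+1},\qquad w_0=g_0,\qquad w_n=0,\qquad |D_k|\le M'.$$

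Reduce $\delta$ so that $M'\delta\le1/10$.

We claim that each $w_k$ either vanishes identically, or has at most $n_k$ zeros and a direction $w_k/|w_k|$ of total length at most $\ell_k$, with uniform bounds $n_k$ and $\ell_k$. The length is summed over the intervals between the zeros. We use downward induction from $k=n$.

If $w_{k+1}\equiv0$, then $w_k$ vanishes everywhere or nowhere, and its direction has speed at most $M'$. Otherwise, cut $J$ into at most $n_{k+1}+1+2\ell_{k+1}$ intervals, inside each of which $w_{k+1}\ne0$ and its direction is within $1/2$ of a fixed unit vector $e$. Let $\dot\Xi=-\Xi D_k$ with $\Xi(t_0)=I$, so that $|\Xi-I|\le1/4$. Inside such an interval

$$\frac d{dt}\,e^T\Xi w_k=e^T\Xi w_{k+1}\ge\tfrac14|w_{k+1}|>0.$$

Hence $w_k$ has at most one zero in each interval, which gives $n_k$.

On an interval where neither function vanishes, let $b_k$ and $b_{k+1}$ be their directions. The angle $\psi\in[0,\pi]$ between them is locally Lipschitz. With $\mu=|w_{k+1}|/|w_k|$ we have

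$$\dot b_k=(I-b_kb_k^T)(D_kb_k+\mu b_{k+1}),\qquad |\dot b_k|\le M'+\mu\sin\psi.$$

Where $\sin\psi>0$, differentiating $\cos\psi=b_k^Tb_{k+1}$ gives $\dot\psi\le-\mu\sin\psi+M'+|\dot b_{k+1}|$. On the set where $\sin\psi=0$ we have $\dot\psi=0$ almost everywhere. In both cases

$$|\dot b_k|\le2M'+|\dot b_{k+1}|-\dot\psi\quad\text{a.e.}$$

Integration shows that we may take $\ell_k=1+\ell_{k+1}+\pi(n_k+n_{k+1}+1)$. This proves the claim, and the lemma follows with $\nu=n_0+1+\ell_0/\epsilon$. □

**LEMMA 3.2.** *Let Assumptions 2.1 and 2.2 hold. For each compact $\mathcal K'\subset\mathcal O$ there is $\nu$ such that every trajectory with graph in $\mathcal K'$ consists of at most $\nu$ arcs.*

*Proof.* Write $\zeta=(y,t)$ and fix $\zeta_0\in\mathcal O$. Consider any $r$ faces whose sets $\mathcal C_1,\dots,\mathcal C_r$ contain $\zeta_0$, and let $\kappa_1,\dots,\kappa_r$ be their controls. We show by induction on $r$ that there is a ball $W$ about $\zeta_0$ such that trajectories with graph in $W\cap(\mathcal C_1\cup\dots\cup\mathcal C_r)$ have a bounded number of arcs. For $r=1$ there is nothing to prove.

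For $r>1$ define the analytic maps

$$V=(B(y,\kappa_1,t),1),\qquad G_0=(\kappa_j-\kappa_1)_{j=1}^r,\qquad G_{k+1}=G_k'V.$$

The ring of analytic germs at $\zeta_0$ is Noetherian. So for some $n\ge1$ the components of $G_n$ lie in the ideal generated by those of $G_0,\dots,G_{n-1}$. On a small ball $W$ we then have $|G_n|\le C\sum_{k<n}|G_k|$.

Along a trajectory of the kind considered, put $g_k=G_k(\zeta(\cdot))$ for $k<n$. At each time $\kappa$ equals some $\kappa_j$, so

$$|\dot\zeta-V(\zeta)|\le C|\kappa-\kappa_1|\le C|g_0|.$$

Thus (3.2) holds with $M$ independent of the trajectory. Shrink $W$ so that Lemma 3.1 applies with $\epsilon=1/(3r^2)$, and so that the induction hypothesis holds on $W$ for all proper subfamilies.

If $g_0\equiv0$, the trajectory is one arc. Otherwise consider the interior of one of the intervals given by Lemma 3.1, and put $c_j=|\kappa_j-\kappa_1|/|g_0|$ there. We have $c_1=0$ and $\max_jc_j\ge1/r$. At a fixed time, therefore, two consecutive values among the $c_j$ differ by at least $1/r^2$. Each $c_j$ varies by at most $\epsilon$, so none of them ever equals the midpoint of this gap.

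The function $|\kappa-\kappa_1|/|g_0|$ is continuous and equals $c_j$ whenever $\zeta\in\mathcal C_j$. It must stay on one side of the midpoint. Hence this piece of the graph lies in the union of a proper subfamily of the $\mathcal C_j$, and by closedness so do its endpoints. The induction hypothesis now applies.

Finally, take all faces with $\zeta_0\in\mathcal C_A$. Their sets cover a neighborhood of $\zeta_0$, because the remaining ones are closed. Finitely many of the resulting balls cover $\mathcal K'$. Trajectories have bounded speed, so each can be cut into a bounded number of pieces that lie in one ball each. □

We now introduce the shooting map. By Lemma 2.2 the set

$$Z=\{p_u(0)\mid u\text{ stationary}\}$$

is nonempty and compact. Fix a finite union of closed cubes $\mathcal K'\subset\mathcal O$ that contains $\mathcal K$ in its interior. Then choose a finite union of closed cubes $Q\subset\mathbb R^N$ that contains $Z$ in its interior. We take $Q$ so close to $Z$ that, for $q\in Q$, the trajectory $y^q=(p^q,x^q)$ with $y^q(0)=(q,x_0)$ exists on $[0,T]$ and has its graph in $\mathcal K'$. Put

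$$u^q=\kappa(y^q,\cdot),\qquad S(q)=p^q(T),\qquad\Psi(q)=\phi(u^q).$$

Note that $x^q$ is the state of $u^q$. The map $q\mapsto(y^q,u^q)\in X$ and the functions $S$ and $\Psi$ are Lipschitz on $Q$, and $S^{-1}(0)=Z$. The set of stationary values is $\mathcal V=\Psi(Z)$.

By *subanalytic* we mean globally subanalytic. We use three standard facts.

- **(S1)** Semialgebraic sets are subanalytic, and so is the restriction to a closed cube of a function that is analytic near that cube. The class is closed under Boolean operations, products, and projections, hence under definitions with quantifiers [9].
- **(S2)** If $g$ and $h$ are continuous subanalytic functions on a compact set and $g^{-1}(0)\subset h^{-1}(0)$, then $|h|\le C|g|^\gamma$ for some $\gamma\in(0,1]$ [5, Theorem 6.4].
- **(S3)** A subanalytic function $g$ on a bounded open set is $C^1$ on a dense open subanalytic subset [9]. There are $C,\rho>0$ and $\theta\in(0,1)$ such that $|g|^\theta\le C|\nabla g|$ at all points of this subset where $|g|<\rho$ [16].

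**LEMMA 3.3.** *Under Assumptions 2.1 and 2.2, $S$ and $\Psi$ are subanalytic on $Q$.*

*Proof.* The set $\mathcal D_A=\mathcal C_A\cap\mathcal K'$ is a compact subset of $\mathcal O_A$. Covering it by finitely many closed cubes in $\mathcal O_A$ shows that it is subanalytic.

Let $\Theta_A(\zeta,h)$ be the flow of the analytic field $(B(y,\kappa_A,t),1)$, and let $I_A(\zeta,h)$ be the integral of $L(x,\kappa_A,t)$ along it. For some $\delta>0$ both are analytic near $\mathcal D_A\times[0,\delta]$, for every $A$. By (S1), the set

$$\mathcal R=\bigcup_A\big\{(\zeta,\Theta_A(\zeta,h),I_A(\zeta,h))\ \big|\ 0\le h\le\delta,\ \ \Theta_A(\zeta,h')\in\mathcal D_A\text{ for all }h'\in[0,h]\big\}$$

is subanalytic.

By Lemma 3.2 there is $\nu'$ such that every $y^q$ consists of exactly $\nu'$ arcs of duration at most $\delta$, if duration zero is allowed. Conversely, a chain of arcs starting at $(q,x_0,0)$ solves (3.1), and so it coincides with $y^q$. Therefore $(y^q(T),\Psi(q))=(y,\lambda)$ if and only if there are $(\zeta_{i-1},\zeta_i,\lambda_i)\in\mathcal R$, $1\le i\le\nu'$, with

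$$\zeta_0=(q,x_0,0),\qquad\zeta_{\nu'}=(y,T),\qquad\lambda=\lambda_1+\dots+\lambda_{\nu'}.$$

The lemma follows from (S1). □

**LEMMA 3.4.** *Under Assumptions 2.1 and 2.2, the set $\mathcal V$ is finite, and there are $\gamma\in(0,1]$ and $\theta\in(1/2,1)$ such that for all $q\in Q$*

$$\operatorname{dist}(q,Z)\le C|S(q)|^\gamma,\qquad\operatorname{dist}(\Psi(q),\mathcal V)^\theta\le C|S(q)|.\tag{3.3}$$

*Proof.* The first inequality follows from (S2). For the second we show that the shooting residual dominates $\nabla\Psi$. Apply Lemma 2.1 with $u=u^q$, $y=y^q$, and $v=u^{q'}$. The integral is nonnegative because $u^q$ minimizes $H(y^q,\cdot,t)$. Hence

$$\Psi(q')-\Psi(q)\ge-C|S(q)||q'-q|-C|q'-q|^2 .$$

It follows that $|\nabla\Psi(q)|\le C|S(q)|$ at each interior point of $Q$ where $\Psi$ is differentiable.

Let $q_0\in Z$ and apply (S3) to $\Psi-\Psi(q_0)$. This gives $|\Psi(q)-\Psi(q_0)|^\theta\le C|S(q)|$ on a dense subset of a neighborhood of $q_0$, and by continuity on the whole neighborhood. In particular $\Psi$ is constant on the part of $Z$ in that neighborhood.

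Finitely many such neighborhoods cover $Z$, so $\mathcal V$ is finite. Outside their union, $|S|$ is bounded away from zero. Since $\Psi$ is bounded, the finitely many exponents may be raised to a common $\theta\in(1/2,1)$. □

The next lemma links an arbitrary measurable control to the finite dimensional family $u^q$. The point is that the two costs differ only by a multiple of $\Gamma(u)$.

**LEMMA 3.5.** *Under Assumptions 2.1 and 2.2 there is $\varepsilon_0>0$ with the following property. If $u\in\mathcal U$ and $\varepsilon=\|u-\hat u\|_1\le\varepsilon_0$, then $q=p_u(0)$ lies in $Q$ and*

$$\|y_u-y^q\|_\infty+|S(q)|\le C\varepsilon,\qquad|\phi(u)-\Psi(q)|\le C\,\Gamma(u).$$

*Proof.* Lemma 2.2(ii) and (2.1) show that $q\in Q$ if $\varepsilon_0$ is small. The function $y_u$ solves (3.1) with a defect of $L^1$ norm at most $C\varepsilon$, and $y_u(0)=y^q(0)$. Gronwall's inequality and $p_u(T)=0$ give the first estimate. It implies $\|u-u^q\|_1\le C\varepsilon$.

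Now apply Lemma 2.1 twice, with base points $(y_u,u)$ and $(y^q,u^q)$. The first integral is at least $-\Gamma(u)$ and the second is nonnegative. Therefore

$$\Psi(q)-\phi(u)\ge-\Gamma(u)-C\varepsilon^2,\qquad\phi(u)-\Psi(q)\ge-C|S(q)|\varepsilon-C\varepsilon^2.$$

Since $\varepsilon^2\le C\Gamma(u)$ by (2.4), the proof is complete. □

**THEOREM 3.6.** *Let Assumptions 2.1 and 2.2 hold. There are $K,r_0>0$ and $\gamma\in(0,1]$ with the following property. Let $z=(y,u)\in X$ satisfy $u\in\mathcal U$, $x(0)=x_0$, $p(T)=0$, and $\|\mathcal F(z)\|_Y\le r_0$. Then (1.2) has a solution $z^*$ with*

$$\|z-z^*\|_X\le K\|\mathcal F(z)\|_Y^\gamma .$$

*Proof.* Let $r=\|\mathcal F(z)\|_Y$. Gronwall's inequality gives $|x-x_u|\le Cr$ as long as $|x-x_u|\le1$, hence on all of $[0,T]$ if $r_0$ is small. The linear costate equation then gives $\|y-y_u\|_\infty\le Cr$. Thus $\|u-\mathcal P(u-\nabla\phi(u))\|_\infty\le Cr$, and (2.3) yields $\|u-\hat u\|_\infty\le Cr$.

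By Lemmas 3.4 and 3.5 there is $q^*\in Z$ with $|p_u(0)-q^*|\le Cr^\gamma$. Put $z^*=(y^{q^*},u^{q^*})$. Then $\|y_u-y^{q^*}\|_\infty\le Cr^\gamma$, and so $\|z-z^*\|_\infty\le Cr^\gamma$. The differential equations give the same bound for $\dot y-\dot y^{q^*}$. □

The theorem does not ask that $z$ be close to a solution. In particular it applies to any discretization whose interpolated solutions have feasible controls, satisfy the boundary conditions, and have small residuals.

**THEOREM 3.7.** *Let Assumptions 2.1 and 2.2 hold. Then the set $\mathcal V$ of stationary values is finite, and there are $K>0$ and $\theta\in(1/2,1)$ such that*

$$\operatorname{dist}(\phi(u),\mathcal V)^{2\theta}\le K\,\Gamma(u)\le\frac K{2\alpha}|\partial\phi|(u)^2\qquad\text{for all }u\in\mathcal U.\tag{3.4}$$

*Proof.* Finiteness is part of Lemma 3.4, and the second inequality is (2.4). Let $\varepsilon=\|u-\hat u\|_1$. If $\varepsilon>\varepsilon_0$, then $\Gamma(u)$ is bounded away from zero, and the first inequality holds because $\phi$ is bounded. Otherwise Lemmas 3.4 and 3.5 give

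$$\operatorname{dist}(\phi(u),\mathcal V)\le C\Gamma(u)+C\varepsilon^{1/\theta}\le C\Gamma(u)^{1/(2\theta)}.$$

The last step uses (2.4), $2\theta>1$, and the boundedness of $\Gamma$. □

## 4. Identification of the Active Set

Identification needs a bound on the distance from an iterate to the limit of the sequence. We obtain it from (3.4) by the finite length argument of Łojasiewicz, in the discrete form used in [3]. From now on constants may depend on the sequence.

**THEOREM 4.1.** *Let Assumptions 2.1 and 2.2 hold. Let $u_0\in\mathcal U$ be arbitrary, and let each $u_{k+1}$ be a descent step from $u_k$ with the same constant $a$. Then $u_k$ converges in $L^2$ to a stationary control $u^*$. With $y^*=y_{u^*}$ and $\theta$ from Theorem 3.7, we have for large $k$*

$$\|u_k-u^*\|_2+\|y_{u_k}-y^*\|_\infty+\|\hat u_k-u^*\|_\infty\le C\min\Big\{\Gamma(u_k)^{\frac{1-\theta}{2\theta}},\ k^{-\frac{1-\theta}{2\theta-1}}\Big\}.\tag{4.1}$$

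*Proof.* By (2.5), $\phi(u_k)$ decreases to a limit $\phi^*$ and $\Gamma(u_k)\to0$. Put $e_k=\phi(u_k)-\phi^*$. If some $e_k$ vanishes, the sequence is constant and stationary from then on. So assume that all $e_k>0$.

By Theorem 3.7, $\phi^*\in\mathcal V$ and $e_k^{2\theta}\le K\Gamma(u_k)$ for large $k$. For such $k$,

$$e_k-e_{k+1}\ge2a\,\Gamma(u_k)^{1/2}\|u_{k+1}-u_k\|_2\ge c\,e_k^\theta\|u_{k+1}-u_k\|_2 .$$

Concavity of $s^{1-\theta}$ gives $\|u_{k+1}-u_k\|_2\le C(e_k^{1-\theta}-e_{k+1}^{1-\theta})$. Hence $u_k$ converges in $L^2$ to some $u^*$, which is stationary by Lemma 2.2, and

$$\|u_k-u^*\|_2\le Ce_k^{1-\theta}\le C\,\Gamma(u_k)^{(1-\theta)/(2\theta)}.$$

We also have $e_k-e_{k+1}\ge ce_k^{2\theta}$. Convexity of $s^{1-2\theta}$ then gives $e_{k+1}^{1-2\theta}-e_k^{1-2\theta}\ge c$, so $e_k\le Ck^{-1/(2\theta-1)}$. The other terms in (4.1) are bounded by means of (2.1) and the Lipschitz continuity of $\kappa$. □

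By Lemma 2.2 the theorem covers gradient projection and the relaxed sweep. It also covers any other feasible step, such as a projected Newton step, if that step is accepted only when (2.5) holds.

Define the Lipschitz *switching vector* $\sigma:\mathcal O\to\mathbb R^{2m}$ by

$$\sigma(y,t)=(u_{min}(t)-w,\ w-u_{max}(t)),\qquad w=\kappa(y,t)-H_u(y,\kappa(y,t),t).\tag{4.2}$$

It has one entry for each bound. The entry is negative if the bound is inactive, zero if it is active with zero multiplier, and positive if it is active with positive multiplier. The signs of $\sigma$ thus determine a face.

For a stationary control $u^*$ put $\sigma^*(t)=\sigma(y^*(t),t)$, and let $s^*(t)\in\{-1,0,1\}^{2m}$ be its vector of signs. Let $\mathcal T$ consist of $0$, $T$, and the discontinuities of $s^*$. We call these points *junctions*. They include isolated touch points. The next lemma takes the place of the transversality assumption in [14].

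**LEMMA 4.2.** *Let Assumptions 2.1 and 2.2 hold and let $u^*$ be stationary. Then $\mathcal T$ is a finite set $0=\tau_0^*<\dots<\tau_n^*=T$. Let $s^j$ be the value of $s^*$ on $(\tau_{j-1}^*,\tau_j^*)$ and $A_j$ its face. The graph of $y^*$ over $[\tau_{j-1}^*,\tau_j^*]$ lies in $\mathcal C_{A_j}$, and there are $c_1>0$ and $l\ge1$ with*

$$|\sigma_i^*(t)|\ge c_1\operatorname{dist}(t,\mathcal T)^l\quad\text{whenever }\sigma_i^*(t)\ne0.\tag{4.3}$$

*Proof.* On an arc, $y^*$ solves an analytic equation, so $\sigma^*$ agrees there with a function that is analytic near the closed time interval of the arc. By Lemma 3.2, $\mathcal T$ is therefore finite.

The graph over $(\tau_{j-1}^*,\tau_j^*)$ lies in $\mathcal C_{A_j}$, which is closed in $\mathcal O$. Hence the closed interval is itself an arc. On it each $\sigma_i^*$ either vanishes identically, or has no interior zero and vanishes to at most finite order at the ends. This gives (4.3). □

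The exponents in (4.1) and (4.3) are unknown, so a fixed power of the residual cannot serve as threshold. As in [10], we use a function that decays more slowly than every power. Fix $\omega:(0,\infty)\to(0,\infty)$ with

$$\omega(r)\to0\quad\text{and}\quad r^\epsilon/\omega(r)\to0\qquad\text{as }r\to0,\text{ for every }\epsilon>0.$$

An example is $\omega(r)=\exp(-|\log r|^{1/2})$. If $\Gamma(u_k)>0$, put

$$\rho_k=\omega(\Gamma(u_k)),\qquad\eta_k=\omega(\rho_k).$$

Let $s_k(t)$ be the sign vector of $\sigma(y_{u_k}(t),t)$ after all entries of modulus at most $\rho_k$ have been replaced by zero. A *long interval* is a maximal interval of constancy of $s_k$ whose length exceeds $\eta_k$.

**THEOREM 4.3.** *Let the assumptions of Theorem 4.1 hold, with $\Gamma(u_k)>0$ for all $k$. Let $n$, $\tau_j^*$, and $s^j$ belong to the limit $u^*$. For all large $k$ there are exactly $n$ long intervals. On the $j$th of them $s_k=s^j$, and its endpoints differ from $\tau_{j-1}^*$ and $\tau_j^*$ by $o(\eta_k)$.*

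*Proof.* By (4.1) and the choice of $\omega$, we have $\|\sigma(y_{u_k},\cdot)-\sigma^*\|_\infty\le\rho_k$ for large $k$. So $s_k(t)=s^*(t)$ whenever all nonzero entries of $\sigma^*(t)$ have modulus at least $3\rho_k$. For large $k$ this holds at the finitely many junctions. By (4.3) it also holds on the intervals

$$I_j=[\tau_{j-1}^*+\delta_k,\ \tau_j^*-\delta_k],\qquad\delta_k=(3\rho_k/c_1)^{1/l}=o(\eta_k).$$

Since $\eta_k\to0$, each $I_j$ lies in a long interval. For $0<j<n$ the vectors $s^j$, $s^*(\tau_j^*)$, and $s^{j+1}$ are not all equal. Hence $I_j$ and $I_{j+1}$ lie in different long intervals. An interval that meets no $I_j$ has length at most $2\delta_k<\eta_k$. All assertions follow. □

## 5. The Algorithm

Once the arcs are known, the problem can be reduced to a finite analytic system. Two difficulties remain. The usual shooting equations may be singular, and their solutions may violate the bounds near a tangential junction. We remove both by choosing the equations from a larger family.

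Given faces $A_1,\dots,A_n$, let

$$\xi=(q,\tau_1,\dots,\tau_{n-1})\in\mathbb R^d,\qquad d=N+n-1,\qquad\tau_0=0,\quad\tau_n=T.$$

Let $y_j(t;\xi)=(p_j,x_j)$ solve

$$\dot y_j=B(y_j,\kappa_{A_j}(y_j,t),t),\qquad y_1(0)=(q,x_0),\qquad y_{j+1}(\tau_j)=y_j(\tau_j).$$

Define $\sigma_j(t;\xi)$ by (4.2), with $y_j$ and $\kappa_{A_j}$ in place of $y$ and $\kappa$. The *basic functions* of $\xi$ are the components of

$$p_n(T;\xi),\qquad(\partial_t^\ell\sigma_j)(\tau_{j-1};\xi),\qquad(\partial_t^\ell\sigma_j)(\tau_j;\xi),\qquad1\le j\le n,\quad\ell\ge0.\tag{5.1}$$

Let $\mathcal E$ be the smallest family that contains the basic functions and, with any $r\le d$ of its members, all $r\times r$ minors of their Jacobian. It is countable. For each list of faces we fix an enumeration $h_1,h_2,\dots$ of these expressions.

Now let the faces and the point $\xi^*$ be those of a stationary control $u^*$, as in Lemma 4.2. All members of $\mathcal E$ are then analytic on one neighborhood of $\xi^*$. Start with an empty list and go through $h_1,h_2,\dots$. Append $h_i$ if $h_i(\xi^*)=0$ and $\nabla h_i(\xi^*)$ is not in the span of the gradients already listed. The result is a finite, possibly empty, list

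$$E^*=(E_1,\dots,E_r),\qquad r\le d,$$

whose Jacobian at $\xi^*$ has full row rank.

Adjoining minors is the idea of deflation [17], [11], and the first half of the next proof is a known desingularization argument; compare [26]. The second half shows that the equations also enforce the inequality constraints.

**LEMMA 5.1.** *Let Assumptions 2.1 and 2.2 hold. If $\xi=(q,\tau_1,\dots,\tau_{n-1})$ is sufficiently close to $\xi^*$ and $E^*(\xi)=0$, then $u^q$ is stationary and $\phi(u^q)=\phi(u^*)$.*

*Proof.* Near $\xi^*$ the zeros of $E^*$ form a connected analytic manifold $\mathcal M$. We claim that

$$h\in\mathcal E,\quad h(\xi^*)=0\qquad\Longrightarrow\qquad h=0\text{ on }\mathcal M.\tag{5.2}$$

This is trivial if $r=d$. Otherwise, number the coordinates so that the leading $r\times r$ minor of the Jacobian of $E^*$ is nonzero at $\xi^*$. For $i>r$ put

$$D_ih=\det\frac{\partial(E_1,\dots,E_r,h)}{\partial(\xi_1,\dots,\xi_r,\xi_i)}.$$

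The $D_i$ are analytic vector fields. They annihilate $E^*$ and are independent at $\xi^*$, so they form a local frame for the tangent spaces of $\mathcal M$.

Suppose that $h\in\mathcal E$ vanishes at $\xi^*$. By the construction of $E^*$, the gradient of $h$ at $\xi^*$ lies in the span of those of $E_1,\dots,E_r$. Thus $D_ih$ is again a member of $\mathcal E$ that vanishes at $\xi^*$. By induction all iterated derivatives $D_{i_1}\cdots D_{i_k}h$ vanish at $\xi^*$. The Taylor series of $h|_{\mathcal M}$ is therefore zero, and (5.2) follows.

Let $\xi\in\mathcal M$ be close to $\xi^*$. We show that $\sigma_j(\cdot;\xi)$ has the sign vector $s^j$ on $(\tau_{j-1},\tau_j)$. Let $g$ be one of its components.

If $g(\cdot;\xi^*)\equiv0$, then by (5.1) and (5.2) all time derivatives of $g(\cdot;\xi)$ vanish at $\tau_j$. Hence $g(\cdot;\xi)\equiv0$.

Otherwise, let $\ell\ge0$ be the order of vanishing of $g(\cdot;\xi^*)$ at $\tau_j^*$. By (5.2) the derivatives of $g(\cdot;\xi)$ of order less than $\ell$ vanish at $\tau_j$. So

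$$g(t;\xi)=\partial_t^\ell g(t';\xi)\,(t-\tau_j)^\ell/\ell!$$

for some $t'$ between $t$ and $\tau_j$. The factor $\partial_t^\ell g$ has a fixed sign near $(\tau_j^*,\xi^*)$. Thus $g(\cdot;\xi)$ has the required sign on $[\tau_j^*-\epsilon,\tau_j)$, with $\epsilon>0$ independent of $\xi$. The left endpoint is treated in the same way. On the remaining compact interval the sign persists by continuity.

These signs say that $\kappa_{A_j}$ is feasible and that its multipliers are nonnegative. By convexity, $\kappa_{A_j}=\kappa$ along the $j$th piece. The pieces therefore join to form the trajectory $y^q$. By (5.2), $S(q)=p_n(T;\xi)=0$, so $u^q$ is stationary. Finally $\phi(u^q)=\phi(u^*)$, because $\Psi$ is continuous and $\mathcal V$ is finite. □

For a list $E$ with Jacobian $J=E'(\xi^j)$ we use the Newton step of least norm,

$$\xi^{j+1}=\xi^j-J^T(JJ^T)^{-1}E(\xi^j).\tag{5.3}$$

For the empty list the step is zero.

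**LEMMA 5.2.** *Let Assumptions 2.1 and 2.2 hold. If $\xi^0$ is sufficiently close to $\xi^*$, then (5.3) with $E=E^*$ converges q-quadratically to a zero $\bar\xi$ of $E^*$, and*

$$|\xi^j-\bar\xi|\le(C|\xi^0-\xi^*|)^{2^j},\qquad j\ge0.$$

*Proof.* Full row rank and Taylor's theorem give, near $\xi^*$,

$$|\xi^{j+1}-\xi^j|\le C|E^*(\xi^j)|,\qquad|E^*(\xi^{j+1})|\le C|E^*(\xi^j)|^2.$$

Also $|E^*(\xi^0)|\le C|\xi^0-\xi^*|$. By induction the iterates stay near $\xi^*$ and converge to a zero $\bar\xi$, with $|\xi^j-\bar\xi|\le C|E^*(\xi^j)|$. Together with $|E^*(\xi^j)|\le C|\xi^j-\bar\xi|$, this proves both assertions. □

The algorithm imitates the construction of $E^*$, with $\eta_k$ as the threshold for zero. It cannot know when its list is complete, so it tries each of the at most $d+1$ initial segments.

**ALGORITHM 5.1.** *Choose $u_0\in\mathcal U$. For $k=0,1,\dots$:*

1. *If $\Gamma(u_k)=0$, stop.*
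2. *Compute the long intervals of $s_k$ and their faces $A_1,\dots,A_n$. Form $\xi^{(k)}$ from $p_{u_k}(0)$ and the right endpoints of the first $n-1$ long intervals.*
3. *Start with an empty list. For $i=1,\dots,k$, append $h_i$ if*
$$|h_i(\xi^{(k)})|\le\eta_k\quad\text{and}\quad\det(JJ^T)>\eta_k,$$
*where $J$ is the Jacobian at $\xi^{(k)}$ of the list with $h_i$ appended.*
4. *For each initial segment $E$ of the list, including the empty one, run (5.3) from $\xi^0=\xi^{(k)}$. Let $q^j$ be the $q$-part of $\xi^j$ and put $v^j=u^{q^j}$. Continue the run for $j=0,1,\dots$ as long as*
$$\|v^{j+1}-v^j\|_\infty+\Gamma(v^{j+1})+\max\{0,\phi(v^{j+1})-\phi(u_k)\}\le2^{-2^j}.\tag{5.4}$$
5. *If all runs have ended, compute $u_{k+1}$ from $u_k$ by (1.1) with the Armijo rule.*

If a quantity in step 2 or 3 is undefined, we go to step 5. If a quantity in a run is undefined, that run ends. The control $u^q$ is understood to be defined whenever the trajectory from $(q,x_0)$ exists on $[0,T]$.

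**THEOREM 5.3.** *Let Assumptions 2.1 and 2.2 hold, and let Algorithm 5.1 be carried out exactly from any $u_0\in\mathcal U$. After finitely many steps it either stops at a stationary control or enters a Newton run that never ends. In the second case there is a stationary control $\bar u$ with $\phi(\bar u)\le\phi(u_0)$ such that*

$$\|v^j-\bar u\|_\infty\le2\cdot2^{-2^j},\qquad\|(y_{v^j},v^j)-(y_{\bar u},\bar u)\|_X\le C\,2^{-2^j}.$$

*Proof.* Suppose that a run never ends. By (5.4), the feasible controls $v^j$ converge uniformly to some $\bar u\in\mathcal U$, and the first estimate holds. Passing to the limit in (5.4) gives $\Gamma(\bar u)=0$ and $\phi(\bar u)\le\phi(u_k)\le\phi(u_0)$. The second estimate follows from (2.1) and the differential equations.

It remains to exclude the case in which the algorithm never stops and every run ends. In that case $u_k$ is an infinite sequence of descent steps with $\Gamma(u_k)>0$. Let $u^*$ be its limit. By Theorem 4.3, step 2 finds the faces of $u^*$ for all large $k$. Together with (4.1), that theorem gives

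$$|\xi^{(k)}-\xi^*|=o(\eta_k).$$

Let $g$ be a fixed smooth function near $\xi^*$. Then for large $k$ we have $|g(\xi^{(k)})|\le\eta_k$ if and only if $g(\xi^*)=0$. The construction of $E^*$ is complete after finitely many $h_i$ have been examined, and until then it involves only finitely many functions and Gram determinants. Hence, for large $k$, step 3 makes the same decisions on these $h_i$. Thus $E^*$ is an initial segment of the computed list.

Consider the run with $E=E^*$. By Lemmas 5.1 and 5.2, it converges to a point whose control $\bar u$ is stationary and satisfies $\phi(\bar u)=\phi(u^*)\le\phi(u_k)$. The maps $q\mapsto u^q$, $\Gamma$, and $\phi$ are Lipschitz. The left side of (5.4) is therefore at most

$$(C|\xi^{(k)}-\xi^*|)^{2^j},$$

with $C$ independent of $j$ and $k$. For large $k$ this run never ends, which is a contradiction. □

**Remark.** The final run uses one fixed system, so it needs derivatives only up to a finite order. We have no bound on that order or on the number of preceding steps. The theorem concerns the iteration in function space and makes no claim about the efficiency of an implementation.

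## 6. Assumptions

Assumptions 2.1 and 2.2 can be checked without knowing a solution. Consider the van der Pol problem used in [14],

$$\dot x_1=(1-x_2^2)x_1-x_2+u,\qquad\dot x_2=x_1,\qquad L=\tfrac12(|x|^2+u^2).$$

Here $x^T\dot x\le|x|^2+|u||x|$ and $H_{uu}=1$. All of our results therefore hold for every horizon, every initial state, and all constant bounds $u_{min}<u_{max}$. This includes bounds that the control meets tangentially, the situation approached in Table 6.4 of [14].

The first example shows that degeneracy occurs for very simple data, and that Theorem 3.6 cannot hold with $\gamma=1$ in general.

**EXAMPLE 6.1.** Let $T=3$, $U=[0,1]$, $\dot x=u$, $x_0=0$, and $L=\frac12u^2-(b(t)+x)u$. Then

$$\phi(u)=\int_0^3\big(\tfrac12u^2-bu\big)\,dt-\frac12\Big(\int_0^3u\,dt\Big)^2.$$

Put $u_\lambda=\mathcal P(b+\lambda)$ and $M(\lambda)=\int_0^3u_\lambda\,dt$. The stationary controls are the $u_\lambda$ with $M(\lambda)=\lambda$. If $b$ is continuous and increases strictly from $-5/2$ to $1/2$, then

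$$M(\lambda)=\int_0^1\big(3-b^{-1}(r-\lambda)\big)\,dr,\qquad\tfrac12\le\lambda\le\tfrac52.\tag{6.1}$$

Take $b(t)=t-5/2$. Then $\lambda-M(\lambda)$ is nondecreasing and vanishes exactly on $[1/2,5/2]$. So there is a continuum of stationary controls, and their junctions move with $\lambda$.

For $\lambda=1/2-\epsilon$ with small $\epsilon>0$ we have $M(\lambda)-\lambda=\epsilon^2/2$. The residual of $(y_{u_\lambda},u_\lambda)$ is then at most $\epsilon^2/2$, while the $L^\infty$ distance from $u_\lambda$ to the stationary controls is at least $\epsilon$. Hence $\gamma\le1/2$.

The next example shows that analyticity in time cannot be replaced by smoothness.

**EXAMPLE 6.2.** In Example 6.1 define $b$ by $b^{-1}(r)=r+5/2+\psi'(r)$. Here $\psi\ge0$ is a $C^\infty$ function with support $[-5/4,-3/4]$ and $|\psi''|\le1/2$, whose zeros in that interval form a Cantor set. By (6.1),

$$M(\lambda)=\lambda+\psi(-\lambda),\qquad\tfrac34\le\lambda\le\tfrac54 .$$

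At a stationary control, $\phi(u_\lambda)$ equals

$$\Phi(\lambda)=\tfrac12\lambda^2+\int_0^3\min_{0\le v\le1}\big(\tfrac12v^2-(b+\lambda)v\big)\,dt.$$

Since $\Phi'(\lambda)=\lambda-M(\lambda)=-\psi(-\lambda)$, the function $\Phi$ is strictly decreasing on $[3/4,5/4]$. We obtain a Cantor set of stationary controls with pairwise distinct values. No Łojasiewicz inequality can hold in a neighborhood of any of them.

Here $\phi$ is a continuous quadratic functional on $L^2$, its Hessian is the identity minus an operator of rank one, and the bounds are constant. Theorem 3.7 therefore cannot be deduced from analyticity of $\phi$ and a Fredholm property of its Hessian, which are the usual hypotheses in the theory that begins with [22].

The last example shows that convexity of $H$ in the control does not suffice in place of Assumption 2.2.

**EXAMPLE 6.3.** Let $\dot x=u$, $x_0=0$, $U=[-1,1]$, and $L=x^2/2$. The problem is convex, so $\mathcal V=\{0\}$. For $u=\cos jt$ we have $\phi(u)\sim T/(4j^2)$ and $\|\nabla\phi(u)\|_2=O(j^{-2})$ as $j\to\infty$. Hence the inequality between the outer terms of (3.4) fails for every $\theta<1$, whatever the constant.
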